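# Two Bernstein estimators suffice for all estimable invariant measures of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an i.i.d. sample from a bivariate distribution with continuous marginals. Call a measure of dependence *estimable* if some statistic converges to it in probability for every such distribution, and *invariant* if one-to-one transformations of the variables leave it unchanged. We construct two modifications of the empirical Bernstein copula, one for copulas with infinitely many nonzero canonical correlations and one for all other copulas. At each copula, the corresponding estimator converges almost surely in Sobolev distance and gives strongly consistent plug-in estimates of all estimable invariant measures at once. No single estimator does this for all copulas. For an invariant measure that is continuous on the Bernstein copulas of each degree, estimability is equivalent to consistency of the ordinary Bernstein estimator with a slowly growing degree. For Rényi's maximal correlation, the ordinary estimator converges in probability for every copula exactly when its degree tends to infinity more slowly than the sample size.

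**Mathematics Subject Classification (2020).** 62H20, 62H05, 62G20

**Keywords.** Bernstein estimator, copula, measure of dependence, maximal correlation, universal consistency

## 1. Introduction

By Sklar's Theorem [22], the dependence between two continuous random variables is described by a unique copula. A measure of dependence that ignores the marginals is thus a function of the copula, and it is natural to estimate it by inserting an estimate of the copula. The difficulty is that many measures are discontinuous in the uniform metric, in which the empirical copula converges.

Rényi [18] listed axioms for such measures. One of them is invariance under one-to-one transformations of either variable. Maximal correlation and mutual information are invariant, as is every measure obeying the data processing inequality, a requirement advocated in [12]. The directed measures of complete dependence in [7, 24] are invariant in the source variable only. A symmetric relative appears in [21].

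Janssen et al. [10] studied the uniform convergence of the empirical Bernstein copula. Saekow and Tasena [19] showed that it converges in Sobolev distance for every copula when its degree $m\to\infty$ satisfies $m=o(n/\ln\ln n)$. It therefore estimates the measures of complete dependence. Other estimators of these measures are given in [5, 11]. Recent results on convergence of conditional distributions [1, 20] apply to classes of measures that are continuous in a chosen topology. Maximal correlation is not Sobolev continuous and has needed its own methods [3, 9]. This leaves two questions. Which measures can be estimated at all, and must the copula estimator be adapted to the measure?

In this work we answer both questions for invariant measures, given i.i.d. data with continuous marginals. The main result, Theorem 3.4, provides two explicit Bernstein estimators that do not depend on the measure. The first serves every copula with infinitely many nonzero canonical correlations, and the second serves every other copula. If an invariant measure has a consistent estimator of any kind, then its value at the appropriate Bernstein estimator is strongly consistent. We assume no continuity, convexity or monotonicity of the measure, and no smoothness of the copula. Theorem 3.7 shows that one estimator cannot replace the two.

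The proof has two steps. First, an estimable invariant measure is automatically continuous along approximations obtained by adding noise to each variable separately. Second, our estimators are eventually *exactly* such noisy versions of the true copula. For the first estimator this holds at every copula with an explicit probability, which yields simultaneous lower confidence bounds for all measures obeying the data processing inequality.

The degrees used in Theorem 3.4 are conservative, and we claim no rate of convergence. For maximal correlation, Theorem 4.1 finds the exact range of degrees for which the ordinary estimator converges in probability at every copula. It also gives almost sure convergence under the condition of [19].

Several ingredients have earlier sources. Topological criteria for consistency are due to Le Cam and Schwartz [14] and Dembo and Peres [6], and Lemma 3.1 is a variant of them. Donoho [8] obtained one-sided confidence bounds from semicontinuity. Approximation by shuffles is classical [15], and matrices generated by partitions of unity are used for graph limits in [13]. To our knowledge, an estimator serving all estimable invariant measures has not been constructed before.

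Section 2 fixes the terminology. Section 3 proves the general results, and Section 4 treats particular measures.

## 2. Basic concepts and terminologies

Let $\mathbb I=[0,1]$ and $I_{i,m}=(\frac{i-1}m,\frac im]$. We identify a copula with its probability measure. The set $\mathcal C$ of bivariate copulas is compact under the uniform metric $d_\infty$, which metrizes weak convergence. Continuity on $\mathcal C$ refers to this metric. Write $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$, and let $(U,V)$ have distribution $C$.

The Sobolev distances are the $L^p$-distances, $1\le p<\infty$, between first partial derivatives. They all define the same topology on $\mathcal C$. The measures of complete dependence
$$\zeta_1(C)=3\iint|\partial_uC-v|\,du\,dv,\qquad r(C)=6\iint(\partial_uC-v)^2\,du\,dv,$$
and the symmetric measure $\omega$ of [21], are Sobolev continuous.

A *measure* is any function $\kappa:\mathcal C\to[0,\infty]$. In proofs we pass to $\kappa/(1+\kappa)$ and assume values in $\mathbb I$. A measure is *estimable* if there are Borel functions $\tau_n$ such that
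$$\tau_n\big((X_1,Y_1),\dots,(X_n,Y_n)\big)\to\kappa(C)\quad\text{in probability}$$
for every i.i.d. sample with continuous marginals, where $C$ is its copula. No uniformity is required.

A *dyadic shuffle* is a bijection of $\mathbb I$ that permutes the intervals $I_{i,2^k}$ by translations, for some $k$. These maps form a group. Let $C^{f,g}$ be the copula of $(f(U),g(V))$. We call $\kappa$ *invariant* if $\kappa(C^{f,g})=\kappa(C)$ for all $C$ and all dyadic shuffles $f,g$. This weak form of Rényi's axiom is all that we need. If it is required only when $g$ is the identity, $\kappa$ is *invariant in the source*. Examples of the latter are $\zeta_1$ and $r$.

A copula $D$ is a *garbling* of $C$, written $D\preceq C$, if it is the distribution of
$$(U',V')=(f(U,\xi),\,g(V,\xi')),$$
where $f,g$ are Borel and $\xi,\xi'$ are independent uniform variables, independent of $(U,V)$. This relation is transitive. We write $D\preceq_1C$ if one can take $V'=V$. A measure is *monotone* if $D\preceq C$ implies $\kappa(D)\le\kappa(C)$. This is the data processing inequality, and it implies invariance.

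Define a contraction $T_C$ on $L^2(\mathbb I)$ by
$$\langle f,T_Cg\rangle=\operatorname{Cov}(f(U),g(V)).$$
The right side is continuous in $C$ for step functions $f,g$, hence for all $f,g\in L^2$. For an operator $T$, let $s_k(T)$ be the supremum of the smallest singular value of $(\langle f_i,Tg_j\rangle)_{i,j\le k}$ over orthonormal families $(f_i)$ and $(g_j)$. For matrices and compact operators, this is the $k$th singular value. The numbers $s_k(T_C)$ are the *canonical correlations* of $C$. They are lower semicontinuous in $C$, and $\rho(C)=s_1(T_C)$ is the maximal correlation.

The *rank* of $C$ is the rank of $T_C$, which is the number of nonzero canonical correlations. A copula of finite rank has a square integrable density. Thus every copula with a singular component or with tail dependence has infinite rank. So does every Gaussian copula other than $\Pi$, by Mehler's formula.

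Let $S_m$ be the space of functions constant on each $I_{i,m}$. In the orthonormal basis $\sqrt m\,1_{I_{i,m}}$, the compression of $T_C$ to $S_m$ has the matrix
$$A_m(C)=\big(m\,C(I_{i,m}\times I_{j,m})-\tfrac1m\big)_{i,j\le m}.$$
Its row and column sums vanish. With $\|\cdot\|$ denoting the operator norm,
$$\|A_m(C)-A_m(D)\|\le4m^2d_\infty(C,D).\tag{2.1}$$
Since the projections onto $S_m$ converge strongly to the identity,
$$s_k(A_m(C))\le s_k(T_C),\qquad\lim_{m\to\infty}s_k(A_m(C))=s_k(T_C).\tag{2.2}$$
We use Weyl's inequalities: $|s_k(A)-s_k(A')|\le\|A-A'\|$, and $s_k(A')\ge s_{k+l}(A)$ when $A-A'$ has rank at most $l$.

Put $P_{i,m}(u)=\binom mi u^i(1-u)^{m-i}$. The Bernstein copula of $C$ and its one-sided version are
$$B_m(C)(u,v)=\sum_{i,j=0}^mC\big(\tfrac im,\tfrac jm\big)P_{i,m}(u)P_{j,m}(v),\qquad B_m^1(C)(u,v)=\sum_{i=0}^mC\big(\tfrac im,v\big)P_{i,m}(u).$$
The Lipschitz property of copulas and the binomial variance give
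$$|B_m(C)(u,v)-C(u,v)|\le\sqrt{u/m}+\sqrt{v/m},\tag{2.3}$$
and likewise for $B^1_m$.

**Theorem 2.1.** [23, Theorem 3] *For every copula $C$, $B_m(C)\to C$ in Sobolev distance.*

Let $\beta_i=mP_{i-1,m-1}$ for $1\le i\le m$. These are probability densities with sum $m$. If an $m\times m$ matrix $A$ has zero row and column sums and entries at least $-1/m$, let $B[A]$ be the copula with density
$$1+\frac1m\sum_{i,j}A_{ij}\beta_i(u)\beta_j(v).$$
Then $B_m(C)=B[A_m(C)]$. The densities of $B[A]$ and $B[A']$ differ by at most $m\|A-A'\|$.

**Lemma 2.2.** *Let $(a_i)_{i\le m}$ and $(a'_j)_{j\le m}$ be families of nonnegative Borel functions on $\mathbb I$. Suppose each family sums to one and each function has integral $1/m$. If $A_{ij}=m\operatorname{Cov}(a_i(U),a_j'(V))$, then $B[A]$ is a copula and $B[A]\preceq C$.*

*Proof.* Given $(U,V)$, choose indices $i,j$ independently with probabilities $a_i(U)$ and $a'_j(V)$. Then draw $U'$ from $\beta_i$ and $V'$ from $\beta_j$ independently. The pair $(U',V')$ has distribution $B[A]$. □

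In particular $B_m(C)\preceq C$. The same construction in one variable gives $B^1_m(C)\preceq_1C$.

Henceforth the sample is i.i.d. with continuous marginals and copula $C$, and $(U_k,V_k)$ are its probability integral transforms. Let $C_n$ be the bilinear extension of the empirical subcopula. It spreads mass $1/n$ uniformly over $I_{i,n}\times I_{j,n}$ for each observed pair of ranks $(i,j)$. The Bernstein estimator $C_{m,n}=B_m(C_n)$ is always a copula, and it agrees with that of [10, 19] when $m$ divides $n$.

**Lemma 2.3.** *Let $\varepsilon_n=3\sqrt{2\ln n/n}+8/n$ and $E_n=\{d_\infty(C_n,C)\le\varepsilon_n\}$. Then $\mathbb P(E_n)\ge1-2n^{-2}$. Hence, almost surely, $E_n$ occurs for all large $n$.*

*Proof.* We argue as in [19, Lemma 3.1]. Let $H_n$ be the empirical distribution function of the $(U_k,V_k)$, and let $d=\sup|H_n-C|$. We have $C_n(\frac in,\frac jn)=H_n(U_{(i)},V_{(j)})$, while $|U_{(i)}-\frac in|$ and $|V_{(j)}-\frac jn|$ are at most $d$. Therefore $d_\infty(C_n,C)\le3d+2/n$. Hoeffding's inequality at the $n^2$ points $(\frac in,\frac jn)$, together with monotonicity, gives $d\le\sqrt{2\ln n/n}+2/n$ with probability at least $1-2n^{-2}$. □

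## 3. Universal convergence of Bernstein estimators

We begin with a description of estimability that needs no invariance.

**Lemma 3.1.** *A measure is estimable if and only if it is a pointwise limit of continuous functions on $\mathcal C$. In particular, every lower semicontinuous measure is estimable.*

*Proof.* Let $\tau_n$ be consistent, with values in $\mathbb I$. Take independent gamma processes $\Gamma,\Gamma'$ on $\mathbb I$, independent of the sample. Their paths are almost surely strictly increasing. Given the paths, $(\Gamma(U),\Gamma'(V))$ thus has continuous marginals and copula $C$. Define
$$\bar\tau_n\big((u_k,v_k)_{k\le n}\big)=\mathbb E\,\tau_n\big((\Gamma(u_k),\Gamma'(v_k))_{k\le n}\big),\qquad\phi_n(C)=\int\bar\tau_n\,dC^{\otimes n}.$$
Fubini's theorem and bounded convergence give $\phi_n(C)\to\kappa(C)$.

Suppose the $u_k$ are positive and distinct, and likewise the $v_k$. The increments of $\Gamma$ and $\Gamma'$ between consecutive points are independent gamma variables, whose densities vary continuously with the points. By Scheffé's lemma, $\bar\tau_n$ is continuous there. This set has full $C^{\otimes n}$-measure for every copula $C$, so $\phi_n$ is continuous.

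Conversely, let continuous functions $\phi_m$ converge pointwise to $\kappa$. Each is uniformly continuous. Choose $m=m(n)\to\infty$ so slowly that, for large $n$,
$$d_\infty(C,D)\le\varepsilon_n\quad\text{implies}\quad|\phi_m(C)-\phi_m(D)|\le1/m.$$
Then $\phi_{m(n)}(C_n)\to\kappa(C)$ a.s. by Lemma 2.3. Finally, a nonnegative lower semicontinuous function on a metric space is an increasing limit of continuous functions. □

Invariance turns this weak regularity into a continuity property at every copula.

**Theorem 3.2.** *Let $\kappa$ be estimable and invariant. If $D_k\preceq C$ and $D_k\to C$ uniformly, then $\kappa(D_k)\to\kappa(C)$. The same holds if $\kappa$ is estimable and invariant in the source, provided $D_k\preceq_1C$.*

*Proof.* Let $F$ be the closure of the set of all $C^{f,g}$ with $f,g$ dyadic shuffles. Each map $D\mapsto D^{f,g}$ is a homeomorphism of $\mathcal C$ and maps $F$ onto itself.

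We first show that $F$ contains every garbling $(U',V')$ of $C$. The matrix with entries $2^k\,\mathbb P(U\in I_{i,2^k},\,U'\in I_{j,2^k})$ is doubly stochastic, hence a convex combination of permutation matrices. Replace the weights by nonnegative dyadic rationals with sum one and total error at most $2^{-k}$. Cut every $I_{i,2^k}$ in these proportions, and translate the piece belonging to a permutation $\pi$ to the corresponding piece of $I_{\pi(i),2^k}$. This defines a dyadic shuffle $f_k$, and $(U,f_k(U))\to(U,U')$ in distribution. Consequently
$$\mathbb E\big[h(U)1_{\{f_k(U)\le u\}}\big]\to\mathbb E\big[h(U)1_{\{U'\le u\}}\big]$$
for step functions $h$, and then for all $h\in L^1$. Taking $h(U)=\mathbb P(V\le v\mid U)$ shows that the copula of $(U',V)$ lies in $F$. Apply the same argument to the second variable of this copula. Since $F$ is closed and invariant under shuffles, it contains the copula of $(U',V')$.

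By Lemma 3.1, $\kappa|_F$ is a pointwise limit of continuous functions on a compact metric space. By Baire's theorem it has a point of continuity. Given $\eta>0$, there is thus a nonempty relatively open set $O\subset F$ on which $\kappa$ oscillates by at most $\eta$. This set contains some $C^{f,g}$. Then $\{D\in F:D^{f,g}\in O\}$ is a neighborhood of $C$ in $F$, and invariance shows that $\kappa$ oscillates on it by at most $\eta$. Hence $\kappa|_F$ is continuous at $C$.

For the second statement, use shuffles of the first variable only. □

To apply Theorem 3.2 to an estimator, we must express its sampling error as a garbling. The next lemma does so after a slight shrinkage toward $\Pi$. From now on, $\theta=1-1/m$.

**Lemma 3.3.** *Let $m\ge2$ and $A=A_m(C)$. Let $A'$ be an $m\times m$ matrix with zero row and column sums. Then $B[\theta^2A']$ is a copula and a garbling of $C$ in each of the following cases.*

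1. *For some $N\ge3m$, the number $s=s_{3m}(A_N(C))$ is positive and $Nm^3\|A'-A\|\le s$.*
2. *The matrices $A$ and $A'$ have the same rank $k\ge1$, and $2m^2\|A'-A\|\le s_k(A)$.*

*Proof.* Write $\Delta=A'-A$ and $I_i=I_{i,m}$.

(1) Define
$$\mathcal U=\{f\in S_N:\mathbb E[f(U)1_{I_j}(V)]=0\text{ for all }j\},\qquad\mathcal V=\{g\in S_N:\mathbb E[1_{I_i}(U)g(V)]=0\text{ for all }i\}.$$
Both spaces have codimension at most $m$ in $S_N$. Summing the constraints shows that their elements have mean zero. Multiplying $A_N(C)$ on the left and right by the projections onto $\mathcal U$ and $\mathcal V$ changes it by a matrix of rank at most $2m$. The $m$th singular value of the product is therefore at least $s$. So there are orthonormal $f_1,\dots,f_m\in\mathcal U$ and orthonormal $g_1,\dots,g_m\in\mathcal V$ with
$$\operatorname{Cov}(f_k(U),g_l(V))=t_k\delta_{kl},\qquad t_k\ge s.$$

Take a singular value decomposition $\theta^2\Delta/m=\sum_k\lambda_kx_ky_k^{\top}$, keeping only terms with $\lambda_k>0$. The coordinates of each $x_k$ and $y_k$ sum to zero. Put
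$$e_i=\sum_k\sqrt{\lambda_k/t_k}\;x_k(i)f_k,\qquad e'_j=\sum_k\sqrt{\lambda_k/t_k}\;y_k(j)g_k.$$
These functions have mean zero, and $\sum_ie_i=\sum_je'_j=0$. Since $\sum_kx_k(i)^2\le1$,
$$\|e_i\|_\infty^2\le N\|e_i\|_2^2\le\frac{N\|\Delta\|}{ms}\le m^{-4},$$
and the same bound holds for $e'_j$. Hence
$$a_i=\theta1_{I_i}+m^{-2}+e_i,\qquad a'_j=\theta1_{I_j}+m^{-2}+e'_j$$
satisfy the assumptions of Lemma 2.2. The mixed covariances vanish by the definition of $\mathcal U$ and $\mathcal V$, so
$$m\operatorname{Cov}(a_i(U),a'_j(V))=\theta^2A_{ij}+m\sum_k\lambda_kx_k(i)y_k(j)=\theta^2A'_{ij}.$$

(2) Let $A^+$ be the Moore–Penrose inverse, so that $\|\Delta\|\,\|A^+\|\le1/(2m^2)$. The matrix $L=\mathrm{Id}+\Delta A^+$ is invertible, with $\|L^{-1}\|\le2$, and $LA=A'A^+A$. Thus the range of $LA$ lies in that of $A'$. Both have dimension $k$, so they coincide. It follows that $L^{-1}A'$ and $A$ have the same range.

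Put
$$R=\mathrm{Id}+A^+(L^{-1}A'-A)=\mathrm{Id}+A^+L^{-1}\Delta(\mathrm{Id}-A^+A).$$
Since $AA^+$ is the projection onto the range of $A$, we get $LAR=A'$. Both $L-\mathrm{Id}$ and $R-\mathrm{Id}$ have zero row and column sums and norm at most $m^{-2}$. Therefore
$$a_i=\theta\sum_lL_{il}1_{I_l}+m^{-2},\qquad a'_j=\theta\sum_lR_{lj}1_{I_l}+m^{-2}$$
satisfy the assumptions of Lemma 2.2. They give the matrix $\theta^2LAR=\theta^2A'$. □

We now define the two estimators. Both depend on the sample only through $C_n$.

Call $m\ge2$ *admissible* if
$$s_{3m}(A_N(C_n))\ge4N(N+m^5)\varepsilon_n\quad\text{for some }N\text{ with }3m\le N\le n.$$
Let $\hat m$ be the largest admissible integer, or $1$ if there is none. With $m=\hat m$, set
$$\hat C_n=\theta^2C_{m,n}+(1-\theta^2)\Pi=B[\theta^2A_m(C_n)].$$

Next, let $\tilde m$ be the largest positive integer with $4m^5\varepsilon_n\le1$, or $1$ if there is none. With $m=\tilde m$, obtain $\tilde A$ from $A_m(C_n)$ by setting to zero all singular values not exceeding $m^{-3}$. Set
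$$\tilde C_n=B[\theta^2\tilde A].$$
This is a copula, because $\theta^2\tilde A$ has zero row and column sums and entries at least $-\theta^2(m^{-1}+m^{-3})\ge-1/m$.

**Theorem 3.4.** *Let $C$ be any copula.*

1. *With probability at least $1-2n^{-2}$, $\hat C_n\preceq C$. On that event, $\kappa(\hat C_n)\le\kappa(C)$ for all monotone measures $\kappa$.*
2. *Let $D_n=\hat C_n$ if $C$ has infinite rank, and $D_n=\tilde C_n$ if $C$ has finite rank. On one event of probability one, $D_n\to C$ in Sobolev distance and*
$$\kappa(D_n)\to\kappa(C)\quad\text{for every estimable invariant measure }\kappa.$$

*Proof.* If $\hat m=1$, then $\hat C_n=\Pi\preceq C$. If $m$ is admissible with witness $N$ and $E_n$ occurs, then (2.1) gives
$$s_{3m}(A_N(C))\ge4Nm^5\varepsilon_n\ge Nm^3\|A_m(C_n)-A_m(C)\|.$$
Lemmas 3.3(1) and 2.3 prove (1).

For (2), work on the event that $E_n$ occurs for all large $n$. Suppose first that $C$ has infinite rank. For each fixed $m\ge2$, (2.2) provides $N\ge3m$ with $s_{3m}(A_N(C))>0$. By (2.1), $m$ is admissible for all large $n$. Thus $\hat m\to\infty$, and $D_n\preceq C$ eventually. Admissibility implies $4m^5\varepsilon_n\le1$, so $\|A_m(C_n)-A_m(C)\|\le m^{-3}$ for $m=\hat m$.

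Now suppose that $C$ has rank $k<\infty$. Here $m=\tilde m\to\infty$, and again $\|A_m(C_n)-A_m(C)\|\le m^{-3}$. Hence $\|\tilde A-A_m(C)\|\le2m^{-3}$. If $k=0$, then $\tilde A=0$ and $D_n=\Pi=C$. Otherwise, (2.2) shows that $s_k(A_m(C))$ is eventually bounded away from zero, while $s_{k+1}(A_m(C))=0$. So both $\tilde A$ and $A_m(C)$ have rank $k$ for large $n$. Lemma 3.3(2) gives $D_n\preceq C$ eventually.

In both cases, the density of $D_n$ differs by at most $2m^{-2}$ from that of $\theta^2B_m(C)+(1-\theta^2)\Pi$. By (2.3) and Theorem 2.1, $D_n\to C$ uniformly and in Sobolev distance. Theorem 3.2 now applies along each such sample path, to every estimable invariant measure. □

The theorem covers maximal correlation, all further canonical correlations and mutual information, since these are invariant and lower semicontinuous. It also covers discontinuous quantities such as the rank and the indicator of $\rho(C)>t$. The measures $\zeta_1$, $r$ and $\omega$ converge by the Sobolev statement.

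For a single measure with mild regularity, the ordinary Bernstein estimator serves all copulas, and estimability can be checked directly.

**Corollary 3.5.** *Let $\kappa$ be invariant, and assume that $C\mapsto\kappa(B_m(C))$ is continuous for each $m$. The following are equivalent.*

1. *$\kappa$ is estimable.*
2. *$\kappa(B_m(C))\to\kappa(C)$ for every copula $C$.*
3. *There is a deterministic sequence $m=m(n)\to\infty$ such that $\kappa(C_{m,n})\to\kappa(C)$ a.s. for every copula $C$.*

*If $\kappa$ is also monotone, these conditions are equivalent to lower semicontinuity. The equivalence of (1)–(3) holds for measures invariant in the source if $B_m$ is replaced throughout by $B_m^1$.*

*Proof.* Theorem 3.2 gives (1)⇒(2). The second half of the proof of Lemma 3.1, with $\phi_m=\kappa\circ B_m$, gives (2)⇒(3). Clearly (3)⇒(1). The same arguments apply to $B^1_m$.

If $\kappa$ is monotone, then $\kappa\circ B_m\le\kappa$. In that case (2) makes $\kappa$ a supremum of continuous functions, and lower semicontinuity implies (2). □

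**Remark 3.6.** Suppose that $\kappa$ satisfies Rényi's axiom in full, so that it is unchanged by all almost surely one-to-one Borel transformations.

(a) It is then enough to assume estimability when the marginals are known to be uniform. In Lemma 3.1, replace each gamma process by Owen's scrambling [17]. This random map flips the $k$th binary digit according to an independent fair bit attached to the preceding $k-1$ digits. It preserves Lebesgue measure and $\kappa$. Once finitely many points are separated by their first $k$ digits, the joint law of their images depends only on those digits. Thus $\bar\tau_n$ is continuous $C^{\otimes n}$-almost everywhere, and the proof goes through.

(b) The results extend to two random vectors with atomless distributions, such as a source consisting of temperature and humidity. Encode each vector as a real number by a fixed Borel bijection. This changes neither the measure nor its estimability.

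The next theorem shows that the division into two cases in Theorem 3.4 cannot be avoided.

**Theorem 3.7.** *Let $D_n$ be any Borel estimator with values in $\mathcal C$. Assume that, for samples from each copula $C$ of finite rank, either $d_\infty(D_n,C)\to0$ or $\rho(D_n)\to\rho(C)$ in probability. Then there are a copula $C$ of infinite rank, with a continuous positive density, and an estimable monotone measure $\kappa$, such that $\kappa(D_n)$ does not converge to $\kappa(C)$ in probability.*

*Proof.* Since $\rho$ is lower semicontinuous, either assumption gives
$$\mathbb P(\rho(D_n)>\rho(C)-\eta)\to1\qquad(\eta>0,\ C\text{ of finite rank}).\tag{3.1}$$
Let $f_j(u)=\sqrt2\cos(\pi ju)$. We shall choose $t_1=1/4$ and $0<t_{j+1}\le t_j/4$. For $1\le k\le\infty$, let $C^{(k)}$ be the copula with density
$$1+\sum_{j\le k}t_jf_j(u)f_j(v)\ge\tfrac13.$$
It has rank $k$ and maximal correlation $1/4$. Write $T=T_{C^{(\infty)}}$.

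We claim that for each $k\ge2$ there is $\eta_k>0$, independent of the choice of $(t_j)$, such that
$$D\preceq C^{(\infty)}\ \text{ and }\ \rho(D)>\tfrac14-\eta_k\quad\text{imply}\quad0<s_k(T_D)\le t_k.\tag{3.2}$$
Let $(U',V')$ realize the garbling. Define contractions by $Kf(U')=\mathbb E[f(U)\mid U']$ and $K'g(V')=\mathbb E[g(V)\mid V']$. Then $T_D=KTK'^*$, which gives the upper bound in (3.2). Expanding in the $f_j$, we also have
$$\rho(D)^2\le\|TK^*\|^2\le t_2^2+(t_1^2-t_2^2)\|Kf_1\|_2^2.$$
Since $t_2\le t_1/4$, the quantity
$$1-\|Kf_1\|_2^2=\mathbb E\operatorname{Var}(f_1(U)\mid U')$$
is as small as we wish when $\eta_k$ is small.

Every unit vector $f$ in the span of $f_1,\dots,f_k$ is a polynomial in $f_1$. The Lipschitz constant of this polynomial on $[-\sqrt2,\sqrt2]$ is at most some $L_k$ depending only on $k$. Hence
$$1-\|Kf\|_2^2\le L_k^2\,(1-\|Kf_1\|_2^2)\le\tfrac12$$
for small $\eta_k$. The same holds for $K'$. It follows that $s_k(KT_{C^{(k)}}K'^*)\ge t_k/2$, so $s_k(T_D)\ge t_k/2-t_{k+1}>0$. This proves (3.2).

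Suppose $t_1,\dots,t_{k-1}$ have been chosen, and sample from $C^{(k-1)}$. By (3.1), choose $n_k\ge k$ with
$$\mathbb P\big(\rho(D_{n_k})>\tfrac14-\eta_k\big)\ge0.9.$$
Then choose $0<t_k\le t_{k-1}/4$ so small that $n_kt_k\le0.1$ and
$$\mathbb P\big(0<s_k(T_{D_{n_k}})\le t_k\big)\le0.1.$$
The laws of samples of size $n_k$ from $C^{(k-1)}$ and $C^{(\infty)}$ differ in total variation by at most $\frac12n_k\sum_{j\ge k}t_j\le0.1$. Thus, for samples from $C^{(\infty)}$, (3.2) shows that $D_{n_k}\not\preceq C^{(\infty)}$ with probability at least $0.7$.

Let $\kappa(D)=0$ if $D\preceq C^{(\infty)}$, and $\kappa(D)=1$ otherwise. This measure is monotone by transitivity, and $\kappa(D_n)$ is inconsistent at $C^{(\infty)}$. By Lemma 3.1, it remains to show that $\{\kappa=0\}$ is closed.

Let garblings $G_l$ of $C^{(\infty)}$ converge to $G$. Pass to a subsequence along which the copulas of $(U,U'_l)$ and $(V,V'_l)$ converge. The two limits define a garbling $G'$, and the operators $K_l,K'_l$ converge weakly to its operators. By dominated convergence,
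$$\langle f,T_{G_l}g\rangle=\sum_jt_j\langle f,K_lf_j\rangle\langle g,K'_lf_j\rangle\to\langle f,T_{G'}g\rangle.$$
Hence $G=G'\preceq C^{(\infty)}$. □

In particular, no deterministic degree $m\to\infty$ can replace $\hat m$ in Theorem 3.4.

## 4. Study of particular measures

### 4.1. Maximal correlation

Corollary 3.5 does not say how fast the degree may grow. For Rényi's measure this can be determined, without assuming that $T_C$ is compact.

**Theorem 4.1.** *Let $m=m(n)$ be deterministic. Then $\rho(C_{m,n})\to\rho(C)$ in probability for every copula $C$ if and only if $m\to\infty$ and $m=o(n)$. If $m\to\infty$ and $m=o(n/\ln\ln n)$, the convergence is almost sure for every copula.*

*Proof.* Below, $c$ denotes absolute constants. For a positive integer $J$, partition $\mathbb I$ into intervals $Q_1,\dots,Q_{2J}$, from left to right, with lengths
$$p_j=p_{2J+1-j}=\frac{2j-1}{2J^2}\qquad(j\le J).$$
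Let
$$Z_n=\sup_{f,g}\Big|\frac1n\sum_{k\le n}f(U_k)g(V_k)-\mathbb Ef(U)g(V)\Big|,$$
where $f,g$ range over the step functions on this partition with $L^2$-norm at most one. Let $W_n$ be the largest of $Z_n$ and the two analogous quantities for the samples $(U_k,U_k)$ and $(V_k,V_k)$.

*Step 1: if $n\ge2J^2$, then $\mathbb EW_n\le cJ/\sqrt n$.*

Let $p_{ij}$ and $\hat p_{ij}$ be the true and empirical masses of $Q_i\times Q_j$, and put $\hat p_i=\sum_j\hat p_{ij}$. By symmetrization, $\mathbb EZ_n\le2\mathbb E\|S\|$, where
$$S_{ij}=\frac1{n\sqrt{p_ip_j}}\sum_k\sigma_k1_{Q_i\times Q_j}(U_k,V_k)$$
and the $\sigma_k$ are independent random signs. Given the sample, the entries are independent and symmetric. Their variances are $v_{ij}=\hat p_{ij}/(np_ip_j)$, and their fourth moments are at most $3v_{ij}^2$. Expanding the trace gives
$$\mathbb E\|S\|^4\le\mathbb E\operatorname{tr}\big((SS^\top)^2\big)\le3\,\mathbb E\sum_i\Big(\sum_jv_{ij}\Big)^2+3\,\mathbb E\sum_j\Big(\sum_iv_{ij}\Big)^2.$$
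We have $\mathbb E\hat p_i\hat p_{ij}\le p_{ij}(p_i+1/n)\le2p_ip_{ij}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\Big(\sum_jv_{ij}\Big)^2\le\frac2{n^2}\sum_{i,j}\frac{p_{ij}}{p_ip_j^2}\le\frac2{n^2}\sum_{i,j}p_{ij}(p_i^{-3}+p_j^{-3})=\frac4{n^2}\sum_jp_j^{-2}\le\frac{cJ^4}{n^2}.$$
The other sum is symmetric. The bound holds for every copula, including $M$, so it applies to all three terms in $W_n$.

*Step 2: if $2\le m\le J^2$ and $W_n\le1/2$, then*
$$\rho(C_{m,n})\le\rho(C)+5W_n+c(m/J^2)^{1/4}.\tag{4.1}$$

Let $f,g\in L^2$ have mean zero and norm one. Let $F$ take the value $F_i=\int f\beta_i$ on $I_{i,m}$, and define $G$ from $g$ in the same way. Then $F,G$ have mean zero and norm at most one, and
$$\int f\otimes g\,dC_{m,n}=\int F\otimes G\,dC_n.$$
For $i\le m-2$, a beta integral gives $\int(\beta_{i+1}-\beta_i)^2/\beta_i=m/(i(m-i-1))$. Using the trivial bound $2$ when $i=m-1$, we get
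$$\int\frac{(\beta_{i+1}-\beta_i)^2}{\beta_i+\beta_{i+1}}\le\frac{2m}{i(m-i)}\qquad(1\le i<m).$$
With $w_i=\frac im(1-\frac im)$, the Cauchy–Schwarz inequality now yields
$$\sum_{i<m}w_i(F_{i+1}-F_i)^2\le\frac2m\sum_{i<m}\int f^2(\beta_i+\beta_{i+1})\le4.\tag{4.2}$$

The definition of $W_n$ gives $|\hat p_j/p_j-1|\le W_n$. Let $\hat Q_j$ be the consecutive intervals of lengths $\hat p_j$. Suppose $i/m\in\hat Q_j$ with $1\le i<m$, and put $l=\min(j,2J+1-j)$. Both $i/m$ and $1-i/m$ are at least $(l-1)^2/(4J^2)$, and also $w_i\ge1/(2m)\ge1/(2J^2)$. Thus $l\le cJ\sqrt{w_i}$, and
$$\hat p_j\le\frac{c\sqrt{w_i}}J,\qquad\hat p_j(1+m\hat p_j)\le\frac{c\sqrt m}J\,w_i.$$
Let $\bar F$ be the average of $F$ on each $\hat Q_j$. Since $F$ has at most $1+m\hat p_j$ jumps in $\hat Q_j$, (4.2) gives
$$\|F-\bar F\|_2^2\le\sum_j\hat p_j(1+m\hat p_j)\sum_{i<m:\ i/m\in\hat Q_j}(F_{i+1}-F_i)^2\le\frac{c\sqrt m}J.$$
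Define $\bar G$ likewise from the second marginal. As $C_n$ is a copula, replacing $F,G$ by $\bar F,\bar G$ changes the integral by at most $c(m/J^2)^{1/4}$.

Let $\varphi$ and $\psi$ take on $Q_j$ the $j$th values of $\bar F$ and $\bar G$. By the definition of $C_n$,
$$\int\bar F\otimes\bar G\,dC_n=\frac1n\sum_k\varphi(U_k)\psi(V_k).$$
The function $\varphi$ has empirical mean zero and empirical norm at most one. Hence $\|\varphi\|_2^2\le(1-W_n)^{-1}$ and $|\int\varphi|\le W_n\|\varphi\|_2$, and likewise for $\psi$. The last display is therefore at most
$$\frac{\rho(C)+W_n^2+W_n}{1-W_n}\le\rho(C)+5W_n.$$
This proves (4.1).

*Step 3: sufficiency.*

If $m\to\infty$, then $C_{m,n}\to C$ uniformly a.s. by (2.3) and Lemma 2.3. Hence $\liminf\rho(C_{m,n})\ge\rho(C)$ a.s. If also $m=o(n)$, choose $J$ with $m=o(J^2)$ and $J^2=o(n)$. Steps 1 and 2 give convergence in probability.

For almost sure convergence we use two inequalities. Let $\Sigma$ be the supremum of sums of $n$ i.i.d. terms over a separable class of centered functions, bounded by $b$ and with variances at most $\sigma^2$. Bousquet [2] proves
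$$\mathbb P\Big(\Sigma>\mathbb E\Sigma+\sqrt{2x(n\sigma^2+2b\,\mathbb E\Sigma)}+bx/3\Big)\le e^{-x}.$$
For partial sums $\Sigma_l$ of i.i.d. vectors in a Banach space, Montgomery-Smith [16] proves
$$\mathbb P\big(\max_{l\le n}\|\Sigma_l\|>30t\big)\le9\,\mathbb P(\|\Sigma_n\|>t).$$

Suppose $m=o(n/\ln\ln n)$. On the block $2^k\le n<2^{k+1}$, use a single $J$ such that $m=o(J^2)$ uniformly on the block and $J^2=o(2^k/\ln k)$. Apply the first inequality to $nZ_n$ at $n=2^{k+1}$, with $b=4J^2$, $\sigma^2=2J^2$ and $x=2\ln k$. By Step 1, for every $\eta>0$ we have $\mathbb P(Z_{2^{k+1}}>\eta)\le k^{-2}$ for large $k$. By the second inequality, $Z_n\le60\eta$ on the whole block outside an event of probability at most $9k^{-2}$. The Borel–Cantelli lemma, applied to all three terms, gives $W_n\to0$ a.s. Now use (4.1).

*Step 4: necessity.*

If $m$ is constant along a subsequence, take $C=M$. Along it, the density of $C_{m,n}$ converges uniformly to that of $B_m(M)$, so $\rho(C_{m,n})\to\rho(B_m(M))$. The copula $B_m(M)$ has finite rank, so its maximal correlation is attained. Its density is positive on the open square, so this value is less than $1=\rho(M)$.

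If $m\ge\delta n$ along a subsequence for some $\delta>0$, take $C=(M+\Pi)/2$, for which $\rho(C)=1/2$. Fix an integer $k\ge400/\delta$. Consider the event that exactly $k$ points $(U_i,V_i)$ lie in $[0,1/n]^2$ and no other point has a coordinate below $1/n$. Its probability tends to $e^{-3/2}2^{-k}/k!>0$. On this event, $C_n(t,t)=t$ for $t=k/n$, and (2.3) gives $C_{m,n}(t,t)\ge0.9t$. Taking indicators of $[0,t]$ as test functions,
$$\rho(C_{m,n})\ge\frac{0.9t-t^2}{t-t^2}\to0.9.$$
Thus consistency fails. □

### 4.2. Measures that cannot be estimated

Bücher and Dette [4] showed that uniform inference for $r$ is severely limited. Theorem 3.2 gives obstructions even to pointwise consistency. Call a property of copulas *testable* if its indicator is estimable. This means that some test has error probability tending to zero at every fixed distribution with continuous marginals.

**Corollary 4.2.** *The mass of the singular component of a copula is not estimable. None of the following properties is testable: complete dependence, mutual complete dependence, absolute continuity, finite mutual information, compactness of $T_C$, and finite rank.*

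*Moreover, if $\kappa\in\{\zeta_1,r,\rho\}$ and $0<t<1$, then "$\kappa>t$" is testable but "$\kappa\ge t$" is not.*

*Proof.* The singular mass and the listed indicators are invariant. Each takes one value at all the polynomial copulas $B_m(M)$ and a different value at $M$. Theorem 3.2 excludes estimability.

The measures $\zeta_1$ and $r$ are lower semicontinuous, since uniform convergence of copulas implies weak $L^2$-convergence of their partial derivatives. So is $\rho$. Hence $1_{\{\kappa>t\}}$ is estimable by Lemma 3.1.

Finally, let $G_s=sM+(1-s)\Pi$. Then $\zeta_1(G_s)=\rho(G_s)=s$ and $r(G_s)=s^2$. For $s'<s$, replacing $U$ by an independent uniform variable with probability $1-s'/s$ shows that $G_{s'}\preceq_1G_s$. Choose $s$ with $\kappa(G_s)=t$ and let $s'\uparrow s$. The second part of Theorem 3.2 shows that $1_{\{\kappa\ge t\}}$ is not estimable. □

In particular, no test can tell at every copula which of the two cases of Theorem 3.4 applies.
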